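# Multi-Agent Learning from Arbitrary Learners: What Convergence to a Soft Equilibrium Must Reveal About Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for "Learning from a Learner" (LfL) recover rewards by inverting a specified update rule. We show that, in finite entropy-regularized Markov games with known dynamics, convergence can take the place of the update rule. The agents may use any uncoupled algorithms, even ones designed for secrecy, provided that they interact in public and share no secret randomness. Each reward is a type plus a private real-valued action cost, so an equilibrium is compatible with every type. For almost all costs, a computationally unbounded observer of an infinite run that converges to a soft equilibrium obtains the following.

1. For countably many types, $S\ge5$ states and almost every transition kernel, it recovers the exact rewards of all agents but at most one.
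2. For types that are linear in $k\le(S+1)/2$ generic features, with generic real weights, it confines the rewards of all agents but at most one to finite lists.
3. For generic unrestricted rewards, $n\le S$ actions per agent and almost every kernel, it determines at least half of the dimensions of the pairwise interactions.

The exceptional agent cannot be removed, and one half is optimal for two agents. The observer needs to know only a countable library that contains the agents' algorithms. The proofs rest on a new identity: the Jacobian determinant of the equilibrium equations factorizes across agents on the observer's posterior.

## 1. Introduction

Inverse reinforcement learning (IRL) asks which reward explains observed behavior (Ng & Russell, 2000). In a game, equilibrium behavior gives a poor answer. It shows how an agent responds to one policy of its opponents, and leaves open whether the agent wants to help them or to obstruct them. The LfL approach (Jacq et al., 2019) looks for more information in the learning process.

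Caliskan et al. (2023) brought this approach to general-sum Markov games. They invert multi-agent soft policy iteration (MA-SPI), and they leave open whether rewards can be recovered under other learning frameworks. Each new algorithm appears to need a new inversion, and an agent that values secrecy might choose an algorithm that has none. A lone agent that knows its task can certainly do so, by computing its optimal policy in private and then playing it.

Here we show that interacting agents cannot all do so. We assume nothing about their updates beyond uncoupledness: an agent's behavior depends on the public history, its own reward and its own random seed. We write each reward as a type plus an unknown real-valued action cost. Our results hold for almost all costs, on runs that converge to a soft equilibrium, and for an observer who knows the dynamics and sees the whole run.

- **Countable types (Theorem 5.3).** Fix any countable lists of types that are distinct modulo costs and constants. With at least five states and almost every transition kernel, the joint-action rewards of all agents but at most one are recovered exactly.
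- **Linear types (Theorem 5.4).** With $S$ states, any kernel, and almost every choice of $k\le(S+1)/2$ features and real weights, the rewards of all agents but at most one are recovered up to finitely many candidates.
- **Unrestricted types (Theorem 5.5).** With $n\le S$ actions per agent, almost every kernel and almost all rewards, at least half of the dimensions of the pairwise interactions are determined. For two agents, these interactions and the equilibrium specify the rewards up to shaping.
- **Tightness (Section 6).** When all transition probabilities are positive, any one designated agent can avoid exact identification. The agents can also jointly hide the dimensions beyond their pairwise interactions.

The argument compares two descriptions of the posterior. Public interaction keeps independent rewards independent. But conditioning on the exact location of an equilibrium weights each reward profile by a Jacobian determinant, which couples the agents. The two descriptions agree only if so much has been revealed that the determinant splits into one factor per agent.

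## 2. Related Work

Our starting point is Caliskan et al. (2023). Like Jacq et al. (2019), Ramponi et al. (2020) and An & Du (2026), they work with a specified family of updates. For a single agent, Abdel Sadek et al. (2026) show that a no-regret assumption does not determine the reward. Zhang et al. (2025) and Bergerault et al. (2026) recover utilities by intervening, through payments or through a leader's policy. Our observer is passive.

The ambiguity of equilibrium data is well understood. Lemma 4.1 below is the inversion of Hotz & Miller (1993); see also Cao et al. (2021). Identification can be restored by rank conditions or by variation across environments (Liao et al., 2025; Liu & Lin, 2026). We use one run in one environment.

The closest ideas come from the study of informational requirements. Saari & Simon (1978) and Jordan (1987) show that convergent adjustment processes need more information than the equilibrium conditions contain. Abelson (1980) bounds communication by the rank of a mixed Hessian, a device that we adapt in Theorem 5.5. These works treat regular deterministic processes and concern the information that a process uses. Hart & Mas-Colell (2003), Hart & Mansour (2010) and Hartline et al. (2026) prove obstructions for uncoupled learning, and Liu et al. (2025) study the limits of differentially private equilibrium computation. We allow arbitrary measurable, randomized, non-terminating processes, and we conclude that rewards can be reconstructed.

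That public discussion preserves independence is a standard fact of privacy and secret-key agreement (Kushilevitz, 1992; Maurer, 1993; Ahlswede & Csiszár, 1993). To our knowledge, the factorization that we derive from it and the resulting recovery theorems are new.

## 3. Problem Setting

**Definition 3.1.** A Markov game has $N\ge2$ agents, $S$ states, action sets $\{0,\dots,n_i-1\}$ with $n_i\ge2$, a transition kernel $P(s'|s,\boldsymbol a)$, a discount factor $\gamma\in(0,1)$ and rewards $R^i(s,\boldsymbol a)$.

A *table* is a real function of $(s,\boldsymbol a)$. For $g\in\mathbb R^S$, let $Pg$ be the table $\sum_{s'}P(s'|s,\boldsymbol a)g(s')$. The table $g(s)-\gamma Pg$ is a *shaping*. A *cost* for agent $i$ is a table that depends only on $(s,a^i)$ and vanishes when $a^i=0$.

Let $\Pi$ be the set of fully mixed stationary joint policies. The coordinates $x^i_{s,b}=\pi^i(b|s)$, $b\ne0$, identify it with a bounded open convex subset of $\mathbb R^d$, where $d=S\sum_i(n_i-1)$.

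For a table $f$, let $\bar f(s)$ be its expectation under $\pi(\cdot|s)$, and let $\mathbb E^if(s,b)$ be its expectation given $a^i=b$. We write $\partial_i\bar f(s)$ for the gradient of $\bar f(s)$ in $x^i_s$, with the table held fixed. Its entries are $\mathbb E^if(s,b)-\mathbb E^if(s,0)$. The same notation applies to $P$. Thus $\bar P$ and $P^i_0=\mathbb E^iP(\cdot,0)$ are stochastic $S\times S$ matrices.

### 3.1. Entropy-regularized objective

Each agent maximizes its discounted reward plus $\alpha>0$ times the discounted entropy of its own policy (Haarnoja et al., 2017).

**Definition 3.2.** A policy $\pi\in\Pi$ is a *soft equilibrium* if for each $i$ there is $V^i\in\mathbb R^S$ such that

$$\mathbb E^i[R^i+\gamma PV^i](s,b)-V^i(s)=\alpha\ln\pi^i(b|s)\qquad\text{for all }s,b.\tag{1}$$

Equation (1) says that $\pi^i$ is the soft-optimal response to the other agents. Soft equilibria are the fixed points of MA-SPI. They exist by Brouwer's theorem, and for bounded rewards they lie in a compact subset of $\Pi$.

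### 3.2. Learning rules

**Assumption 3.3.** The public record is a sequence $\tau=(y_1,y_2,\dots)$ in a standard Borel space. It contains the states and actions, and possibly other messages. It is generated by

$$y_t=f_t\big(y_1,\dots,y_{t-1},R^{i(t)},U^{i(t)}\big),$$

where the $f_t$ are Borel maps and $i(t)\in\{0,\dots,N\}$ is a fixed schedule. Index $0$ is the environment, which has no reward. The seeds $U^0,\dots,U^N$ are independent of each other and of the rewards. We call $(f_t)$ a *learning rule*.

**Remark 3.4.** This covers simultaneous moves, episodic restarts, unlimited private memory, and agents who learn their rewards from samples. Sample-based MA-SPI, Q-learning and policy gradient methods are examples. So are schemes that encode messages in actions.

**Definition 3.5.** Let $\hat\pi(\tau)$ be the limit of the agents' empirical action frequencies at each state, when it exists and belongs to $\Pi$, and a dummy symbol otherwise. The run *converges* if $\hat\pi(\tau)$ is a soft equilibrium of $R$. We denote this event by $\mathcal E$.

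Suppose the policies from which the agents sample tend to a soft equilibrium and every state recurs. Then the run converges almost surely, by the martingale strong law. We do not assume that equilibria are unique, or that $\mathcal E$ has probability one.

**Assumption 3.6.** Each reward is $R^i=W^i+c^i$, where the *type* $W^i$ is a table from a known class and $c^i$ is an arbitrary cost.

We use a reference law $\mathbb P$ under which all types and costs are independent. The type $W^i$ has a law $\mu_i$, and $c^i$ has the standard Gaussian density $\rho_i$. We take $\mu_i$ to charge every element of a countable class, and to be standard Gaussian in the parameters of a linear class.

The conclusions about recovery hold almost surely, so they depend only on the null sets of this law. They apply to every type profile in a countable class, or almost every profile in a linear class, together with Lebesgue-almost every cost profile. We assume $\mathbb P(\mathcal E)>0$, since otherwise they are vacuous.

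## 4. The Equilibrium Equations

### 4.1. An Equilibrium Is Compatible with Every Type

**Lemma 4.1.** *For every $\pi\in\Pi$ and every table $W^i$, exactly one cost $c^i=C^i(\pi,W^i)$ makes (1) solvable for agent $i$. With $Z^i=W^i+\gamma PV^i$, it is given by*

$$V^i=(I-\gamma P_0^i)^{-1}\big(\mathbb E^iW^i(\cdot,0)-\alpha\ln\pi^i(0|\cdot)\big),\tag{2}$$

$$C^i(\pi,W^i)(s,b)=\alpha\ln\frac{\pi^i(b|s)}{\pi^i(0|s)}-\partial_{i,b}\bar Z^i(s).$$

*Proof.* The equations (1) with $b=0$ give $V^i$. Subtracting them from the remaining equations gives $c^i$. □

The equilibria of $W+c$ are therefore the solutions of $C(\pi,W)=c$, where $C(\cdot,W):\Pi\to\mathbb R^d$ is analytic. Since $C(\pi,W+c)=C(\pi,W)-c$, they are also the zeros of $C(\cdot,R)$.

### 4.2. The Jacobian

Define the positive definite matrices $D^i_s$ and the matrices $G^i$ by

$$D^i_s=\alpha\Big(\operatorname{diag}(1/x^i_s)+\frac{\mathbf 1\mathbf 1^\top}{\pi^i(0|s)}\Big),\qquad G^i=\gamma\,\partial_i\bar P\,(I-\gamma\bar P)^{-1}.$$

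The rows of $G^i$ are indexed by $(s,b)$, $b\ne0$, and its columns by states. Let $G^i_{ss'}\in\mathbb R^{n_i-1}$ be the part of column $s'$ in the rows of state $s$.

**Definition 4.2.** For $j\ne i$, define a row vector and a matrix by

$$e^{ij}_s=\partial_j\bar Z^i(s),\qquad m^{ij}_s=\partial_i\partial_j\bar Z^i(s)+G^i_{ss}e^{ij}_s .$$

The *pairwise interactions* of agent $i$ are $\theta^i=(m^{ij}_s,e^{ij}_s)_{j\ne i,\,s}$.

Let $L$ be the $d\times d$ matrix with the following blocks, indexed by agent–state pairs, where $j\ne i$ and $s'\ne s$:

$$L_{is,is}=D^i_s,\quad L_{is,is'}=0,\quad L_{is,js}=-m^{ij}_s,\quad L_{is,js'}=-G^i_{ss'}e^{ij}_{s'}.$$

Put $J(\pi,W)=\det L$. For fixed $P$ and $\pi$, this is a polynomial in $\theta$.

**Lemma 4.3.** *We have $\partial C/\partial x=B(\pi)^{-1}L$, where $B(\pi)$ does not depend on $W$. The function $\kappa(\pi)=1/\det B(\pi)$ is positive and bounded.*

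*Proof.* Differentiate (1) in $x$, with $W$ fixed and $c=C(\pi,W)$. Averaging over $b\sim\pi^i(\cdot|s)$ cancels the logarithmic term and gives

$$\big((I-\gamma\bar P)\,dV^i\big)(s)=x^i_s\cdot dc^i_s+\sum_{j\ne i}e^{ij}_s\,dx^j_s .$$

Subtracting the equation for $b=0$ from the others gives

$$dc^i_s+\sum_{j\ne i}\partial_i\partial_j\bar Z^i(s)\,dx^j_s+\gamma\,\partial_i\bar P(s,\cdot)\,dV^i=D^i_s\,dx^i_s .$$

Let $(\Lambda^ic)(s)=x^i_s\cdot c_s$. Eliminating $dV^i$ yields $(I+G^i\Lambda^i)\,dc^i=(L\,dx)^i$. So $B$ is block diagonal with blocks $I+G^i\Lambda^i$. Since $\Lambda^i\partial_i\bar P=\bar P-P^i_0$,

$$\det(I+G^i\Lambda^i)=\det(I+\Lambda^iG^i)=\frac{\det(I-\gamma P^i_0)}{\det(I-\gamma\bar P)}.$$

This ratio is positive and continuous on the closure of $\Pi$. □

### 4.3. Invariance Under Reward Shaping

**Lemma 4.4.** *Fix $\pi$. The map $W^i\mapsto\theta^i$ is affine and onto. It is unchanged when a cost or a shaping is added to $W^i$. If $N=2$, a reward for which (1) holds is determined by $(\pi,\theta^i)$ up to shaping.*

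*Proof.* The map is affine by (2). Adding a cost leaves $V^i$ unchanged. Adding the shaping of $g$ adds $g$ to $V^i$ and $g(s)$ to $Z^i$. Neither operation affects derivatives in $x^j$ for $j\ne i$.

Next add to $W^i$ a table

$$\sum_{j\ne i}\sum_{b\ne0}z_{j,b}(s,a^i)\big(1[a^j=b]-\pi^j(b|s)\big).$$

Its $\mathbb E^i$ vanishes, so $V^i$ is unchanged. It adds the $\pi^i$-mean of $z_{j,b}(s,\cdot)$ to $\partial_{j,b}\bar Z^i(s)$. It adds $z_{j,b}(s,a)-z_{j,b}(s,0)$ to $\partial_{i,a}\partial_{j,b}\bar Z^i(s)$. These increments are arbitrary, so the map is onto.

For $N=2$, the kernel of its linear part has dimension $Sn_i$. Costs and shapings form subspaces of dimensions $S(n_i-1)$ and $S$. They meet only in zero because $I-\gamma P_0^i$ is invertible, so they span the kernel. Finally, shaping preserves the solvability of (1), and Lemma 4.1 then fixes the cost. □

## 5. Multi-Agent Learning from Arbitrary Learners

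Let $\mu^\tau$ be the conditional law of $W$ given $\tau$ under $\mathbb P(\cdot|\mathcal E)$, and let $\mu^\tau_i$ be its marginals. Our observer reports their supports. Almost surely on $\mathcal E$ these contain the true types, so the task is to prove that they are small.

> **Algorithm 1: Learning from Arbitrary Learners**
>
> 1. From the record $\tau$, form $\hat\pi(\tau)$ and $\mu^\tau$.
> 2. For each agent $i$, return $\{W^i+C^i(\hat\pi,W^i):W^i\in\operatorname{supp}\mu^\tau_i\}$.

### 5.1. Factorization of the Jacobian

We first record the standard independence property of public interaction.

**Lemma 5.1.** *Let $\xi^0=U^0$ and $\xi^i=(W^i,c^i,U^i)$ have any joint law under which they are conditionally independent given a $\sigma$-field $\mathcal G$. Then they are conditionally independent given $\mathcal G$ and $\tau$.*

*Proof.* Let $y$ be a function of $\xi^i$ and a $\mathcal G$-measurable variable. For bounded measurable $\psi$ and $\varphi_j=\varphi_j(\xi^j)$,

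$$\mathbb E\Big[\psi(y)\prod_j\varphi_j\,\Big|\,\mathcal G\Big]=\mathbb E[\psi(y)\varphi_i|\mathcal G]\prod_{j\ne i}\mathbb E[\varphi_j|\mathcal G].$$

Hence $\mathbb E[\prod_j\varphi_j|\mathcal G,y]=\mathbb E[\varphi_i|\mathcal G,y]\prod_{j\ne i}\mathbb E[\varphi_j|\mathcal G]$, which gives conditional independence given $\mathcal G$ and $y$. Induction handles each finite prefix of $\tau$. Martingale convergence handles the whole record. □

For type profiles $W$ and $W'$, let $W[I]$ be $W$ with the components in $I$ replaced by those of $W'$.

**Theorem 5.2 (Factorization).** *Take any learning rule and any Borel probability laws $\mu_i$. Under $\mathbb P(\cdot|\mathcal E)$ the following hold.*

*(a) The law of $(\hat\pi,W)$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\bigotimes_i\mu_i$, and $J(\hat\pi,W)\ne0$ almost surely.*

*(b) For almost every $\tau$, we have $\mu^\tau=\bigotimes_i\mu^\tau_i$, and there are functions $u_i$ such that $|J(\hat\pi,W)|=\prod_iu_i(W^i)$ for $\mu^\tau$-almost every $W$.*

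*(c) For almost every $\tau$, all $W,W'\in\operatorname{supp}\mu^\tau$ and all $i\ne j$,*

$$\big|J(W)\,J(W[i,j])\big|=\big|J(W[i])\,J(W[j])\big|,\tag{3}$$

*where $J$ is evaluated at $\hat\pi(\tau)$.*

*Proof.* By Lemma 5.1, the pairs $(W^i,c^i)$ are independent given $\tau$ under $\mathbb P$. Given $\tau$, the event

$$\mathcal E=\bigcap_i\{c^i=C^i(\hat\pi(\tau),W^i)\}$$

is a product set. Conditioning on it preserves independence, so $\mu^\tau$ is a product measure.

We now introduce a second law $\mathbb Q$. Draw $\pi$ uniformly from $\Pi$, and draw the types and seeds independently as before. Set $c^i=C^i(\pi,W^i)$ and run the same learning rule. The $\xi^i$ are independent given $\pi$. By Lemma 5.1, the types are independent given $(\pi,\tau)$ under $\mathbb Q$.

The area formula (Federer, 1969, §3.2) states that, for every Borel $\varphi\ge0$,

$$\int_{\mathbb R^d}\sum_{\pi:\,C(\pi,W)=c}\varphi(\pi)\,dc=\int_\Pi\varphi(\pi)\,\kappa(\pi)|J(\pi,W)|\,d\pi .$$

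Fix the types and seeds, and let $\tau_\pi$ be the record produced by the costs $C(\pi,W)$. For a Borel function $F\ge0$, take

$$\varphi(\pi)=F(W,\tau_\pi)\,1\{\hat\pi(\tau_\pi)=\pi\}\prod_i\rho_i(C^i(\pi,W^i)).$$

For each $c$, the indicator equals one for exactly one solution $\pi$ if the run with costs $c$ converges, and for none otherwise. Integrating over types and seeds gives

$$\mathbb E_{\mathbb P}[F(W,\tau)1_{\mathcal E}]=\operatorname{vol}(\Pi)\,\mathbb E_{\mathbb Q}\Big[F(W,\tau)\,1\{\hat\pi(\tau)=\pi\}\,\kappa(\pi)\,|J(\pi,W)|\prod_i\rho_i(C^i(\pi,W^i))\Big].\tag{4}$$

This proves (a).

Condition the right side of (4) on $(\pi,\tau)$. The indicator and $\kappa$ are then constant, and the types have a product law. Absorb each $\rho_i$ into the corresponding factor of that law. Where the indicator is nonzero, $\pi$ is a function of $\tau$. Hence the restriction of $\mathbb P$ to $\mathcal E$ gives $(\tau,W)$ a law of the form

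$$\lambda(d\tau)\,|J(\hat\pi(\tau),W)|\,\bigotimes_i\nu_i^\tau(dW^i),$$

with finite measures $\lambda$ and $\nu^\tau_i$.

By uniqueness of disintegration, $\mu^\tau$ has a density proportional to $|J|$ with respect to $\bigotimes_i\nu^\tau_i$. Each marginal $\mu^\tau_i$ therefore has a density with respect to $\nu^\tau_i$. Since $\mu^\tau$ is a product measure, its density is the product of these marginal densities. Comparing the two expressions proves (b).

Finally, draw $W$ and $W'$ independently from $\mu^\tau$. Every $W[I]$ has law $\mu^\tau$, so (b) gives (3) almost surely. Continuity of $J$ extends (3) to the support. □

### 5.2. Recovering Rewards

In the next three theorems, the exceptional sets of kernels and features do not depend on the learning rule.

**Theorem 5.3 (Countable types).** *Let $S\ge5$. For each agent, fix a countable set of types, no two of which differ by a cost plus a constant. For Lebesgue-almost every kernel $P$ and every learning rule, almost surely on $\mathcal E$, all but at most one of the measures $\mu_i^\tau$ are point masses. For these agents, Algorithm 1 returns exactly the true reward.*

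*Proof.* See Appendix A.1. □

The lists may contain arbitrary joint-action tables. For example, they may contain all rational tables, with one representative of each class modulo costs and constants. By martingale convergence, the most probable type given a finite prefix of $\tau$, under $\mathbb P(\cdot|\mathcal E)$, is eventually correct for each recovered agent.

**Theorem 5.4 (Linear types).** *Let $P$ be any kernel and $1\le k\le(S+1)/2$. Let $W^i=\sum_{l=1}^kw^i_l\phi^i_l$, with known feature tables $\phi^i_l$ and unknown weights $w^i\in\mathbb R^k$. For Lebesgue-almost every choice of features and every learning rule, almost surely on $\mathcal E$, all but at most one of the measures $\mu_i^\tau$ have finite support.*

*Proof.* See Appendix A.2. □

Now suppose that every agent has $n$ actions and that $W^i$ is Gaussian on the space of all tables. The vector $\theta=(\theta^1,\dots,\theta^N)$ has

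$$d_\theta=SN(N-1)\,n(n-1)$$

coordinates. By Lemmas 4.1 and 4.4, every value of $\theta$ is compatible with every equilibrium.

**Theorem 5.5 (Unrestricted types).** *For every learning rule, almost surely on $\mathcal E$, the posterior law of $\theta$ is supported on a real algebraic set of dimension at most $d_\theta-r$. Here*

*(a) $r=(1-1/n)\,d_\theta/2$ for every kernel;*

*(b) $r=d_\theta/2$ for Lebesgue-almost every kernel, if $S\ge n$.*

*Proof.* See Appendix A.3. □

### 5.3. Unknown Algorithms

Algorithm 1 as stated uses the learning rule. The observer can do with much less.

**Corollary 5.6.** *For each agent, fix a countable library of algorithms, all on a common schedule. Under the hypotheses of any one of Theorems 5.3–5.5, a single observer attains its conclusion for every combination of algorithms from the libraries, without being told the combination.*

*Proof.* Let each agent use part of its seed to select an algorithm, giving positive probability to every member of its library. This defines one learning rule, to which we apply Algorithm 1. A null event for this rule is null for every combination. □

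In particular, a library may contain all programs in a fixed language. Each agent sees the public record, so each agent can itself act as this observer.

## 6. Tightness Analysis

In this section all transition probabilities are positive and the agents know their own reward tables. The rules we construct have records that contain only states and actions.

**Theorem 6.1 (One agent can hide).** *Fix any laws $\mu_i$ and an agent $j$. There is a learning rule that converges almost surely and for which $\mu_j^\tau$ is almost surely absolutely continuous with respect to $\mu_j$. If $\mu_j$ is not a point mass, the rule can be chosen so that $W^j$ is not almost surely a function of $\tau$.*

*Proof.* See Appendix B.1. □

The exceptional agent in Theorems 5.3 and 5.4 is therefore necessary. For $N=2$ and unrestricted types, this rule leaves $\theta^j$ with a posterior density on $\mathbb R^{d_\theta/2}$. Theorem 5.5(b) is thus optimal for two agents: modulo shaping, exactly half of the dimensions that the equilibrium leaves open must be revealed.

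**Theorem 6.2 (Higher-order interactions can be hidden).** *For unrestricted types, there is a learning rule that converges almost surely and has the following property. Given $(\tau,\theta)$, the reward profile has a density on the affine space of profiles with equilibrium $\hat\pi$ and pairwise interactions $\theta$.*

*Proof.* See Appendix B.2. □

For $S\ge n$ and almost every kernel, the number of dimensions that must be revealed beyond the equilibrium therefore lies between $d_\theta/2$ and $d_\theta$. It has order $SN^2n^2$, whereas the reward tables have $SNn^N$ entries. For $N\ge3$, Theorem 6.2 also shows that Theorems 5.3 and 5.4 need some restriction on the types.

## 7. An Example

Take one state and two agents with actions $0$ and $1$. Let

$$R^i=w^ia^1a^2+c^ia^i,\qquad w^i\in[-3\alpha,3\alpha].$$

The weight $w^i$ says whether agent $i$ seeks or avoids the other agent. Every pair of weights is compatible with every equilibrium. Here

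$$J=K-w^1w^2>0,\qquad K=\frac{\alpha^2}{x^1(1-x^1)\,x^2(1-x^2)}\ge16\alpha^2 .$$

For two points $w,\tilde w$ in the posterior support, (3) reduces to

$$K\,(w^1-\tilde w^1)(w^2-\tilde w^2)=0 .$$

The support is a product set, so one of its factors is a single point. Whatever algorithms the agents use, a convergent run almost surely reveals one of the two real weights exactly.

## 8. Discussion on the Scope of the Results

Our results concern identification from an infinite record. They provide neither an efficient algorithm nor a convergence rate. No rate in time can hold for all rules, since agents may ignore their rewards for an arbitrarily long initial period. Exact convergence is essential to the proof, and we make no claim about runs that cycle or that stop at an approximate equilibrium.

The costs must vary continuously, because they supply the integration variable in (4). Private channels and infinite shared secret keys fall outside Assumption 3.3.

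We leave two questions open. The first is whether the finite lists in Theorem 5.4 can be replaced by single points. The second is the exact number of dimensions, between $d_\theta/2$ and $d_\theta$, that three or more agents must reveal.

## 9. Conclusion

In entropy-regularized Markov games, the possibility of learning from learners does not depend on an invertible update rule. Uncoupled agents that converge in public force the Jacobian determinant to factorize on the observer's posterior. Under the genericity conditions of Section 5, this exposes all agents but one in countable and linear reward classes, the latter up to finite ambiguity. In the unrestricted class it exposes at least half of the dimensions of the pairwise interactions.

## A. Proofs of the recovery theorems

We repeatedly use that a nonzero real-analytic function on a connected open set vanishes only on a null set. When an expression is rational in $P$, we may test it at any real array $P$ with unit row sums at which it is defined. Let $D$ be the block diagonal matrix with blocks $D^i_s$.

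Fix $\pi$. Take any matrices $g^i$ of the same shape as $G^i$ whose rows sum to zero, and put

$$P(s'|s,\boldsymbol a)=\frac1S+\frac1\gamma\sum_i\sum_{b\ne0}\big(1[a^i=b]-\pi^i(b|s)\big)\,g^i_{(s,b),s'} .\tag{5}$$

Then $\bar P$ is uniform, $\gamma\partial_i\bar P=g^i$ and $g^i\bar P=0$. Hence $G^i=g^i$. In particular, the blocks $G^i_{ss'}$ with $s\ne s'$ can be prescribed freely.

### A.1. Countable types

**Lemma A.1.** *Let $S\ge5$. Let $W,W'$ be type profiles, and suppose that neither $X=W'^1-W^1$ nor $Y=W'^2-W^2$ is a cost plus a constant. Then (3), for the agents $1$ and $2$, fails for almost every $(P,\pi)$.*

*Proof.* Suppose not. By analyticity there is a fixed sign $\sigma$ such that

$$J(W)\,J(W[1,2])=\sigma\,J(W[1])\,J(W[2])\tag{6}$$

for all positive kernels $P$ and all $\pi\in\Pi$.

Let $V=(V^1,\dots,V^N)$ be the values (2) for $W$. Adding $X$ changes $V^1$ by $v=(I-\gamma P^1_0)^{-1}\mathbb E^1X(\cdot,0)$. Adding $Y$ changes $V^2$ by the analogous vector $v'$.

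Both sides of (6) are polynomials in the numbers $\ln\pi^i(0|s)$, with coefficients rational in $(P,\pi)$. Logarithms of distinct affine coordinates are algebraically independent over the rational functions. So (6) still holds when these logarithms are replaced by free variables. By (2), this amounts to treating $V$ as free.

We therefore work with free parameters $\omega=(P,\pi,V)$. Let $L$ be the matrix built from the tables $Z^i=W^i+\gamma PV^i$. The other three matrices in (6) are $L+A$, $L+A'$ and $L+A+A'$. Here $A$ lies in the rows of agent $1$ and is built from the table $X+\gamma Pv$. Likewise, $A'$ lies in the rows of agent $2$ and is built from $Y+\gamma Pv'$.

Let $\mathcal M$ be the space of matrices supported on the blocks $(is,js)$ with $i\ne j$. For a matrix $F$, define the polynomial

$$f_F(z)=\det(L+F+z),\qquad z\in\mathcal M .$$

It has degree at most one in each coordinate $z_{pq}$.

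*Step 1: for almost every $\omega$, we have $f_0f_{A+A'}=\sigma f_Af_{A'}$.*

Since $S\ge5$, for almost every $V$ any two vectors $V^i,V^j$ are linearly independent modulo $\operatorname{span}(\mathbf 1,v,v')$. Fix a state $s$, agents $i\ne j$ and actions $b,b'\ne0$. Add to $P(\cdot|s,\boldsymbol a)$ the vector

$$\big(1[a^i=b]-\pi^i(b|s)\big)\big(1[a^j=b']-\pi^j(b'|s)\big)\,u,\qquad u\perp\mathbf 1,v,v'.\tag{7}$$

Every $\mathbb E^l$ of this perturbation vanishes. So it leaves $G$, $e$, $v$ and $v'$ unchanged. It also leaves $Pv$ and $Pv'$ unchanged, and hence $A$ and $A'$.

Its only effect on $L$ is to change $m^{ij}_s(b,b')$ by $\gamma\langle u,V^i\rangle$ and $m^{ji}_s(b',b)$ by $\gamma\langle u,V^j\rangle$. These two numbers can be chosen arbitrarily. Sums of such perturbations turn $L$ into $L+z$ for any $z\in\mathcal M$, and (6) gives the claim.

*Step 2: for almost every $\omega$, the polynomial $f_0$ is irreducible and involves every coordinate of $z$.*

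Let $\Gamma=(L+z)^{-1}$. We claim that $\Gamma_{qp}$ is a nonzero rational function of $(\omega,z)$ if $p=q$, or if $p$ and $q$ belong to different agents. We use the following fact: if $F$ is supported in the rows of one agent and the columns of the others, then

$$(D-F)^{-1}=D^{-1}+D^{-1}FD^{-1}.$$

For uniform $P$ we have $G=0$, so $L+z$ ranges over $D+\mathcal M$. The fact then proves the claim for diagonal entries and for the blocks $(is,js)$.

For a block $(is,js')$ with $s\ne s'$, use (5) with $g^i=g$, $g^j=\varepsilon g'$ and all other $g^l$ equal to zero. Take $V^i=V_*/\varepsilon$ with $V_*$ nonconstant, and set the other values to zero. Then

$$e^{ij}_{s'}=\partial_j\bar W^i(s')+(g'V_*)_{s'}^\top$$

does not depend on $\varepsilon$, and it can be prescribed through $g'$. Choose $z$ to cancel all the blocks $m$.

As $\varepsilon\to0$, the matrix $L+z$ tends to a matrix $D-F$ of the above form. The block $(is,js')$ of its inverse is $(D^i_s)^{-1}g_{ss'}e^{ij}_{s'}(D^j_{s'})^{-1}$. Suitable $g$ and $g'$ make all its entries nonzero. This proves the claim.

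For almost every $\omega$, these entries of $\Gamma$ are therefore nonzero rational functions of $z$. Now

$$\frac{\partial\ln|f_0|}{\partial z_{pq}}=\Gamma_{qp},\qquad\frac{\partial^2\ln|f_0|}{\partial z_{pq}\,\partial z_{p'q'}}=-\Gamma_{qp'}\Gamma_{q'p}.$$

The first formula shows that every coordinate occurs in $f_0$. Since $f_0$ has degree one in each coordinate, each coordinate occurs in exactly one irreducible factor. The mixed derivative vanishes for coordinates in different factors.

By the second formula, all coordinates in the rows of one agent belong to the same factor. So do $z_{pq}$ and $z_{qp}$, whose mixed derivative is $-\Gamma_{qq}\Gamma_{pp}$. Hence there is only one factor.

*Step 3: for almost every $\omega$, neither $f_A$ nor $f_{A'}$ is a constant multiple of $f_0$.*

By symmetry we treat $f_A$. Linear independence of $f_0$ and $f_A$ means that some minor of their coefficients is nonzero. It therefore suffices to verify it at one $\omega$. We first find an $\omega$ with $G=0$ and $A\ne0$. Start with uniform $P$, so that $v=\mathbb E^1X(\cdot,0)+\text{const}$.

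Suppose that $X$ is not constant on $\{a^1=0\}$. Policies at different states can be chosen independently, so some $\pi$ makes $v$ nonconstant. Apply a perturbation of the form (7) to agents $1$ and $2$, now with $u\perp\mathbf 1$ and $\langle u,v\rangle\ne0$. It preserves $G=0$ and $v$, and it changes an entry of $A$. So $A\ne0$ either before or after the perturbation.

Suppose instead that $X$ is constant on $\{a^1=0\}$. Then $v$ is constant. Since $X$ is not a cost plus a constant, some $X(s,b,\cdot)$ depends on the other agents' actions. Thus some $\partial_1\partial_j\bar X(s)$ is nonzero at some $\pi$, and again $A\ne0$.

At such an $\omega$ we have $A\in\mathcal M$ and $L\in D+\mathcal M$. Put $h(z)=\det(D+z)$. If $f_A$ were a multiple of $f_0$, then $h(z+A)$ would be a multiple of $h(z)$. Comparing terms of top degree shows that the multiplier is one. A periodic polynomial in one variable is constant, so $h(z+tA)=h(z)$ for all real $t$.

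Consequently $\operatorname{tr}((D+z)^{-1}A)=0$ for $z$ near zero. Differentiating at zero in the direction $A^\top\in\mathcal M$ gives

$$0=\operatorname{tr}(D^{-1}A^\top D^{-1}A)=\|D^{-1/2}AD^{-1/2}\|_F^2 .$$

This contradicts $A\ne0$ and completes Step 3.

Choose an $\omega$ at which all three steps hold. By Steps 1 and 2, $f_0$ divides $f_A$ or $f_{A'}$. The quotient is constant, because $f_0$ already has degree one in every coordinate. This contradicts Step 3. □

*Proof of Theorem 5.3.* Apply Lemma A.1 to the countably many choices of two agents and of profiles $W,W'$ that differ for both. By Fubini's theorem, for almost every $P$ all the corresponding identities (3) fail for almost every $\pi$. By Theorem 5.2(a), they almost surely all fail at $\hat\pi$.

If two marginals of the product measure $\mu^\tau$ each had two atoms, Theorem 5.2(c) would give one of these identities. So at most one marginal is not a point mass. For each other agent, the true type is the unique atom, and Lemma 4.1 gives its cost. □

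### A.2. Linear types

Let $\mathcal V$ be the space of complex polynomials $g(u,v)$ on $\mathbb C^k\times\mathbb C^k$ of degree at most $d$ in each of $u$ and $v$. Let $\mathcal B\subset\mathcal V$ consist of those that vanish on $\mathcal U_1\times\mathcal U_2$ for some irreducible algebraic sets $\mathcal U_1,\mathcal U_2$ of positive dimension through the origin.

**Lemma A.2.** *The set $\mathcal B$ is Zariski closed.*

*Proof.* Let $\psi(u)$ be the vector of monomials of degree at most $d$, and write $g(u,v)=\psi(u)^\top M_g\,\psi(v)$. Let $\mathrm{Gr}$ be the disjoint union of the Grassmannians of the space in which $\psi$ takes values. Let $\mathcal C\subset\mathrm{Gr}$ consist of the subspaces $E$ for which $0$ is a non-isolated point of $\psi^{-1}(E)$.

Chevalley's theorem states that, for a morphism of varieties, the local dimension of the fibre is upper semicontinuous on the source (Grothendieck, 1966, 13.1.3). Apply it to the projection $\{(E,u):\psi(u)\in E\}\to\mathrm{Gr}$ and restrict to $u=0$. This shows that $\mathcal C$ is closed.

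Now $g\in\mathcal B$ if and only if the bilinear form $M_g$ vanishes on $E_1\times E_2$ for some $E_1,E_2\in\mathcal C$. In one direction, take $E_i=\operatorname{span}\psi(\mathcal U_i)$. In the other, take a component of $\psi^{-1}(E_i)$ of positive dimension through the origin.

So $\mathcal B$ is the projection of a closed subset of $\mathcal V\times\mathrm{Gr}\times\mathrm{Gr}$. Projection along a projective variety is a closed map. □

*Proof of Theorem 5.4.* Fix two agents, say $1$ and $2$. Given $(\phi,w,\pi)$, let $J(u,v)$ be the determinant with their weights changed to $w^1+u$ and $w^2+v$. Put

$$g(u,v)=J(0,0)J(u,v)-J(u,0)J(0,v)\in\mathcal V .$$

Its coefficients are analytic in $(\phi,w,\pi)$.

We exhibit one parameter value with $g\notin\mathcal B$. Take $w=0$ and $\pi$ uniform. Then every $V^i$ is constant and $\theta=0$. Choose vectors $a_1,\dots,a_S\in\mathbb R^k$, any $k$ of which are linearly independent. By Lemma 4.4, the features can be chosen so that the only nonzero components of $\theta$ at $(u,v)$ are

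$$m^{12}_s=\langle a_s,u\rangle D^1_sE_{11},\qquad m^{21}_s=\langle a_s,v\rangle D^2_sE_{11}.$$

Here $E_{11}$ is the first matrix unit of the appropriate shape. Then

$$g=(\det D)^2\Big(\prod_s\big(1-\langle a_s,u\rangle\langle a_s,v\rangle\big)-1\Big).$$

Let $\mathcal U_1,\mathcal U_2$ be as in the definition of $\mathcal B$. At most $k-1$ of the forms $\langle a_s,\cdot\rangle$ vanish identically on each of them. Since $S\ge2k-1$, some form vanishes identically on neither.

That form is zero at the origin, so it is nonconstant on both sets. On each it therefore takes all but finitely many complex values. Hence $\langle a_s,u\rangle\langle a_s,v\rangle=1$ at some point of $\mathcal U_1\times\mathcal U_2$. At that point $g=-(\det D)^2\ne0$. Thus $g\notin\mathcal B$.

By Lemma A.2, some polynomial vanishes on $\mathcal B$ but not at this $g$. Analyticity then gives $g\notin\mathcal B$ for almost every $(\phi,w,\pi)$. Fix features that are linearly independent for each agent, and for which this holds for almost every $(w,\pi)$ and every pair of agents. Almost all features qualify. By Theorem 5.2(a), at the true weights and at $\hat\pi$ we almost surely have $g\notin\mathcal B$ and $J(0,0)\ne0$.

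Let $K_i\subset\mathbb C^k$ be the Zariski closure of the posterior support of $w^i$. Suppose that the true $w^1$ and $w^2$ are non-isolated points of $K_1$ and $K_2$. Choose irreducible components of positive dimension through them, and translate these to sets $\mathcal U_1,\mathcal U_2$ through the origin.

The square of (3) is a polynomial identity, so it extends to the closures. Therefore

$$g(u,v)\,\big(J(0,0)J(u,v)+J(u,0)J(0,v)\big)=0\quad\text{on }\mathcal U_1\times\mathcal U_2 .$$

This set is irreducible, and the second factor is nonzero at the origin. So $g\in\mathcal B$, a contradiction.

Thus, almost surely, at most one agent has its weights at a non-isolated point of $K_i$. Since $\mu^\tau$ is a product measure, at most one marginal gives positive mass to non-isolated points. An algebraic set has finitely many isolated points, so all other marginals have finite support. □

### A.3. Unrestricted types

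*Proof of Theorem 5.5.* Fix $P$ and $\pi$, and regard $J$ as a polynomial in $\theta$. Where $J\ne0$, let $H(\theta)$ be the Hessian of $\ln|J|$ with its diagonal blocks $(\theta^i,\theta^i)$ replaced by zero. The entries of $J^2H$ are polynomial in $\theta$ and rational in $(P,\pi)$.

*Step 1: $\operatorname{rank}H\ge2r$ for almost every $(\pi,\theta)$.*

Write $L=D-F(\theta)$, where $F$ is linear in $\theta$. The quadratic part of $\ln|J|$ at $\theta=0$ is $-\frac12\operatorname{tr}((D^{-1}F)^2)$. This equals

$$-\sum_{i<j}\Big[\sum_s\operatorname{tr}\big((D^i_s)^{-1}m^{ij}_s(D^j_s)^{-1}m^{ji}_s\big)+\sum_{s\ne s'}\big(e^{ji}_s(D^i_s)^{-1}G^i_{ss'}\big)\big(e^{ij}_{s'}(D^j_{s'})^{-1}G^j_{s's}\big)\Big].$$

Different pairs of agents involve disjoint variables. For every $(P,\pi)$, the first inner sum is a nondegenerate pairing between two spaces of dimension $S(n-1)^2$. Hence

$$\operatorname{rank}H(0)\ge SN(N-1)(n-1)^2=(1-1/n)\,d_\theta .$$

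A minor that is nonzero at $\theta=0$ is nonzero for almost every $\theta$. This proves Step 1 in case (a).

For case (b), fix $i<j$ and number the states modulo $S$. Let $\epsilon_1,\dots,\epsilon_{n-1}$ be the standard basis of $\mathbb R^{n-1}$. Since $S\ge n$, we can use (5) to arrange that

$$(D^i_s)^{-1}G^i_{s,s+l}=\epsilon_l=(D^j_{s+l})^{-1}G^j_{s+l,s},\qquad1\le l\le n-1,$$

with all other off-diagonal blocks of $G^i$ and $G^j$ equal to zero. The second inner sum becomes $\sum_{s,l}e^{ji}_s(l)\,e^{ij}_{s+l}(l)$, which is a nondegenerate pairing.

Its determinant is rational in $(P,\pi)$, so it is nonzero almost everywhere. This holds for each pair of agents. Thus $H(0)$ is invertible for almost every $(P,\pi)$, and so $H(\theta)$ is invertible for almost every $(P,\pi,\theta)$. Fubini's theorem completes Step 1.

*Step 2: the dimension bound.*

By Theorem 5.2(a) and Lemma 4.4, the pair $(\hat\pi,\theta)$ has a Lebesgue density on $\mathcal E$. So the posterior of $\theta$ almost surely gives full mass to points with $J\ne0$ and $\operatorname{rank}H\ge2r$. Call such points good.

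This posterior is a product measure. Let $K_i$ be the real Zariski closure of the support of its $i$-th marginal. By continuity, the square of (3) holds on the product of these supports. It therefore holds on $\prod_iK_i$.

Partition each $K_i$ into finitely many smooth semi-algebraic manifolds (Bochnak et al., 1998, §2.9). Consider a product of such manifolds that contains a good point $\theta$. Let $T=\bigoplus_iT_i$ be its tangent space there.

Move $\theta^i$ and $\theta^j$ along curves in their manifolds. By (3), $\ln|J|$ is a sum of one function of each curve parameter, so its mixed derivative is zero. Hence $H(\theta)$ vanishes on $T_i\times T_j$ for $i\ne j$. Its diagonal blocks are zero by definition, so it vanishes on $T\times T$.

A subspace of $\mathbb R^{d_\theta}$ on which a symmetric form of rank at least $2r$ vanishes has dimension at most $d_\theta-r$. The posterior is thus carried by a semi-algebraic set of dimension at most $d_\theta-r$. The Zariski closure of that set has the same dimension (Bochnak et al., 1998, §2.8) and contains the support. □

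## B. Proofs of the tightness theorems

Both rules send finite messages through actions. At the times $1,4,9,\dots$, the current speaker plays action $0$ or $1$ to transmit the next bit of a self-delimiting message. All other actions are sampled from a publicly known current joint policy, which is initially uniform.

Every state has positive lower frequency, almost surely, because all transition probabilities are positive. So the transmissions do not affect the empirical frequencies. If the current policies tend to a soft equilibrium, the run converges almost surely. The record is a function of the messages and of independent sampling noise $\eta$.

We also use the regularity argument of Harsanyi (1973). By Sard's theorem, for each $W$ almost every $c$ is a regular value of $C(\cdot,W)$. For such $c$, compactness and the implicit function theorem show that there are finitely many equilibria. They vary smoothly with $R$, and nearby games have no others.

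### B.1. One agent can hide

*Proof of Theorem 6.1.* Agent $j$ privately draws $\zeta$ uniformly from $\Pi$. At stages $h=h_0,h_0+1,\dots$, the agents do the following.

1. Each agent other than $j$ announces its reward to accuracy $8^{-h}$.
2. Agent $j$ forms the game with these announced rewards and its own exact reward. It selects the equilibrium nearest to $\zeta$, breaking ties lexicographically.
3. Agent $j$ announces this equilibrium with its coordinates rounded down to $2^{-h}\mathbb Z$. The result becomes the current policy.

Almost surely, the true game has a unique equilibrium $\pi$ nearest to $\zeta$. For large $h$, the selection in step 2 is within $O(8^{-h})$ of $\pi$. So the run converges to $\pi$.

By the area formula, the density of $(\pi,W)$ with respect to $\mathrm{Leb}\otimes\bigotimes_i\mu_i$ is

$$\kappa\,|J|\prod_i\rho_i(C^i(\pi,W^i))\cdot p(\pi,W),$$

where $p$ is the probability that $\zeta$ selects $\pi$ in the game $W+C(\pi,W)$.

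This density is positive almost everywhere. Indeed, $C(\cdot,W)$ is onto because equilibria exist. By Sard's theorem, the analytic function $J(\cdot,W)$ is then not identically zero. So $C(\cdot,W)$ is a local diffeomorphism almost everywhere, and $C(\pi,W)$ is a regular value for almost every $\pi$. At such $\pi$ there are finitely many equilibria, and $p>0$.

It follows that the conditional law of $W^j$ given

$$\Xi=(\pi,W^{-j},\eta)$$

is equivalent to $\mu_j$.

By the Borel–Cantelli lemma, almost surely all coordinates of $\pi$ are farther than $4^{-h}$ from $2^{-h}\mathbb Z$ for all large $h$. So, after an almost surely finite stage that does not depend on $h_0$, agent $j$ announces the rounding of $\pi$ itself. The other agents' messages are functions of $\Xi$, because $R^i=W^i+C^i(\pi,W^i)$.

Thus $\tau$ is a function of $\Xi$ and a finite string that lists agent $j$'s exceptional announcements. Conditioning further on a countably valued variable preserves absolute continuity, and so does averaging conditional laws. Hence $\mu^\tau_j\ll\mu_j$.

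Finally, suppose that $\mu_j$ is not a point mass. Every guess of $W^j$ based on $\Xi$ then errs with probability at least some $\varepsilon_0>0$, which does not depend on $h_0$. Choose $h_0$ so large that the string is empty with probability greater than $1-\varepsilon_0$. If $W^j$ were almost surely a function of $\tau$, we could guess it from $\Xi$ by assuming that the string is empty. This guess would err with probability less than $\varepsilon_0$, a contradiction. □

### B.2. Higher-order interactions can be hidden

*Proof of Theorem 6.2.* We use the maximum norm and the induced operator norm. Enumerate the rational triples $(x_0,A,\delta)$ in which $A$ is an invertible matrix, $\delta>0$, and the closed ball of radius $2\delta$ about $x_0$ lies in $\Pi$. Call a triple *valid for $R'$* if the map

$$x\mapsto x-A\,C(x,R')$$

is $\frac14$-Lipschitz on this ball and moves $x_0$ by at most $\delta/2$. The map then has a unique fixed point in the ball. That point is an equilibrium of $R'$ within distance $\delta$ of $x_0$.

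In the first phase, the agents announce successive binary digits of their rewards. They stop after $l$ digits if one of the first $l$ triples is valid for every reward profile consistent with the announcements. They adopt the first such triple.

This phase ends almost surely. The true game has a regular equilibrium. Taking $x_0$ close to it, $A$ close to the inverse Jacobian there, and $\delta$ small gives a triple that is valid on a neighborhood of $R$. Let $\pi$ be the fixed point for the adopted triple and the true rewards.

In the second phase, at stage $h=0,1,\dots$, agent $i$ announces $C^i(x_h,R^i)$ rounded down to a shifted grid of mesh

$$\beta_h=\frac{\delta2^{-h}}{4\|A\|}.$$

With $r_h$ the vector of announcements, the new current policy is $x_{h+1}=x_h-Ar_h$. If $\|x_h-\pi\|\le\delta2^{-h}$, then

$$\|x_{h+1}-\pi\|\le\tfrac14\delta2^{-h}+\|A\|\beta_h=\delta2^{-h-1}.$$

By induction, the run converges to $\pi$.

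Taylor's theorem gives

$$C(x_h,R)=\frac{\partial C}{\partial x}(\pi,R)\,(x_h-\pi)+O(4^{-h}).$$

Suppose first that the grid shifts are independent uniform fractions of the mesh. Given $R$ and the earlier shifts, the probability that $C(x_h,R)$ and its linear approximation are rounded differently is $O(4^{-h}/\beta_h)=O(2^{-h})$. By the Borel–Cantelli lemma, this happens only finitely often. By Fubini's theorem, there is one deterministic sequence of shifts for which it happens only finitely often for almost every $R$. We make this sequence part of the rule.

By Lemmas 4.3 and 4.4, the matrix $\partial C/\partial x(\pi,R)$ is a function of $(\pi,\theta)$. All sufficiently late announcements can therefore be computed recursively from $(\pi,\theta)$ and the earlier ones. So $\tau$ is a function of $(\pi,\theta,\eta)$ and a finite string.

By Theorem 5.2(a), the pair $(\pi,W)$ has a Lebesgue density, and it is independent of $\eta$. Given $(\pi,\theta,\eta)$, the profile $W$ therefore has a density on the corresponding fibre of the affine map $W\mapsto\theta$. The affine map $W\mapsto W+C(\pi,W)$ sends this fibre onto the affine space in the statement. So $R$ has a conditional density on that space.

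Conditioning on the finite string preserves absolute continuity. So does passing to the coarser information $(\tau,\theta)$, which still determines $(\pi,\theta)$. □
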